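# The limits of gradient estimation for Haar-random circuits without quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian linear gradient estimator of Bittel, Watty and Kliesch is optimal among linear combinations of shifted cost function values. For a large number $m$ of measurement rounds its mean squared error is $\sigma^2\nu^2/m$, where $\sigma^2$ is the shot noise and $\nu$ the spectral width of the gate generator. We determine how far this can be improved on a barren plateau, modelled by independent Haar-random unitaries of dimension $d$ before and after the gate. Each round uses these unitaries once, as black boxes. Inserted operations, measurements and post-processing are arbitrary and adaptive, but no quantum memory is kept between rounds.

In this model the minimal error is $\Theta(\sigma^2v/(m+d))$ for every generator and every budget, where $v$ is the variance of the generator's spectrum. For $m\to\infty$ we find the exact constant: $\nu^2$ is replaced by $(4+o(1))v$ if generator and observable have kurtosis $o(d)$. This gains a factor $(1+o(1))N$ for the $N$-qubit QAOA mixer. For a rank-one generator, the budget for a fixed high accuracy drops from $\Theta(d^2)$ to $\Theta(d)$. The estimators that achieve these gains use tomography and are not computationally efficient. In contrast, if the generator has $o(d)$ distinct eigenvalues, strategies that only shift the parameter reduce the error by at most a factor $8+o(1)$, whatever they measure.

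## 1 Introduction

Variational quantum algorithms (VQAs) minimize the expectation value of an observable over the parameters of a quantum circuit. Much of their run time goes into estimating partial derivatives from noisy measurements. This cost is most severe for deep circuits, whose derivatives are exponentially small in the number of qubits, a phenomenon known as a barren plateau [2].

Bittel, Watty and Kliesch [1] treat derivative estimation as a Bayesian problem. Their Bayesian linear gradient estimator (BLGE) uses a prior over cost functions to choose parameter shifts and weights. At small budgets it can be far more accurate than the parameter shift rule (PSR). At large budgets the advantage disappears, and both errors approach $\sigma^2\nu^2/m$.

The optimality of BLGE leaves several resources unexamined. An estimator could

1. adapt to earlier outcomes and process its data nonlinearly,
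2. measure something other than the cost observable,
3. leave the ansatz class by inserting other operations at the position of the gate.

In this work, we determine what these resources are worth in the barren plateau limit. We take the circuit parts before and after the gate to be independent Haar-random black boxes. Each is used once per round, and only classical information passes between rounds.

The answer is governed by the variance $v$ of the generator's spectrum instead of its width $\nu$. The minimal error is $\Theta(\sigma^2v/(m+d))$ with absolute constants (Theorems 1 and 2). For $m\to\infty$ it is given exactly by the trace norms of two double commutators (Theorem 3). Within the ansatz class, however, BLGE is optimal up to a factor of about 8 when the generator has far fewer than $d$ distinct eigenvalues (Theorem 4).

For the standard mixer of the quantum approximate optimization algorithm (QAOA), in the same model, neither adaptivity alone nor leaving the ansatz class alone gains more than a constant factor. Together they gain a factor of order $\min\{N,\ln(\mathrm e+m/d)\}$.

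### 1.1 Related work

The PSR [3, 4] was extended to general spectra in Ref. [5]. Theis [6] and Banchi, Branford and Waghela [7] study shift rules of minimal variance. Biased alternatives were analyzed by Mari, Bromley and Killoran [8] and, for Pauli generators between two 2-designs, by Teo [9]. Ref. [1] finds the optimal linear rule for an arbitrary periodic generator and is the closest work to ours. Pedrielli et al. [10] give a Gaussian process version. All of these estimators are linear in the measured cost values.

Among lower bounds, Coyle et al. [11] prove a Cramér–Rao bound for unbiased gradient estimators that query a locally linearized cost oracle with constant noise. Aghaei Saem et al. [12] show that polynomially many shots of a measurement with polynomially many outcomes are uninformative when its probabilities concentrate. Harrow and Napp [13] bound the query complexity of the whole optimization. Our bounds cover biased estimators, arbitrary measurements and inserted channels, and the general bound is tight up to a constant factor at every budget. We are not aware of an earlier determination of the optimal error in this setting.

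We rely on several known techniques. The lower bounds combine the van Trees inequality [14, 15] with the quantum Fisher information bound [16]. The two-stage scheme behind Theorem 3 follows a standard idea in quantum estimation [17]. Optimal variances for a single function of many parameters appear as dual norms in the work of Elfving [18] and of Gross and Caves [19]. The triangle wave in Appendix E goes back to Riesz [20] and is used as a shift rule in Ref. [7]. Theorem 2 uses a tomography bound of Guţă et al. [21].

### 1.2 Notation

We write $\tau(Y)=\operatorname{Tr}[Y]/d$ and $x_+=\max\{x,0\}$. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_\infty$. The brackets $\langle\,\cdot\,\rangle$ denote the average over the prior and all outcomes, and $\langle\,\cdot\,\rangle_V$ the average over $V$ alone. Constants in $\mathcal O$ and $\Theta$ are absolute unless stated otherwise.

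## 2 Variational circuits in the barren plateau limit

Fix a gate with generator $H$ on $\mathbb C^d$, $d\ge2$. Let $\psi$ be the state that enters it, $V$ the rest of the circuit including the gate, and $O$ the observable. Put $\rho=|\psi\rangle\langle\psi|$ and $O_V=V^\dagger OV$. Shifting the parameter by $x$ gives the cost

$$F(x)=\operatorname{Tr}\big[O_V\,\mathrm e^{-\mathrm ixH}\rho\,\mathrm e^{\mathrm ixH}\big].$$

The quantity to be estimated is

$$\delta=F'(0)=\operatorname{Tr}[O_VB],\qquad B=-\mathrm i[H,\rho].$$

Multiples of the identity do not affect $\delta$, so we take $H$ and $O$ to be traceless and nonzero. We define

$$v=\tau(H^2),\qquad \sigma^2=\tau(O^2),\qquad \kappa=\max\Big\{\frac{\tau(H^4)}{v^2},\frac{\tau(O^4)}{\sigma^4}\Big\}\in[1,d].$$

Let $n$ be the number of distinct eigenvalues of $H$, and $\nu$ the difference between the largest and the smallest. Then $4v\le\nu^2\le2dv$.

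Under the *Haar prior*, $\psi$ and $V$ are independent and Haar distributed. The mean squared derivative is then (Appendix A)

$$\langle\delta^2\rangle=\frac{2\sigma^2v}{D},\qquad D=(d+1)(1-d^{-2})\in[d,d+1].\tag{1}$$

Ref. [1] assumes only 2-designs, which is enough for linear estimators. Our lower bounds need the Haar measure. For a finite 2-design, tomography eventually identifies the circuit, and the error decays exponentially in $m$.

## 3 Gradient estimation strategies

### 3.1 General strategies

A strategy knows $H$, $O$ and the prior. In each round $t=1,\dots,m$ it

1. receives one copy of $\psi$,
2. applies a channel $\Lambda_t$ from the system to the system and a finite-dimensional ancilla,
3. lets $V$ act on the system,
4. performs any measurement on system and ancilla.

Channels and measurements may depend on earlier outcomes and on classical randomness. The estimate $\hat\delta$ is any function of the record. This covers shift rules, term-by-term PSRs and Hadamard tests. It does not cover inverse or controlled circuit parts, changes to other gates, classical simulation from the gate list, or quantum memory between rounds.

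Let $\mathcal E(m)$ be the infimum of the error $\langle(\hat\delta-\delta)^2\rangle$ over all strategies. We also consider two restricted infima, in both of which measurements and post-processing remain arbitrary and adaptive.

- $\mathcal E_{\mathrm{AC}}(m)$ refers to the *ansatz class*. Every $\Lambda_t$ is a shift $\mathrm e^{-\mathrm ix_tH}$, and $x_t$ may be adaptive.
- $\mathcal E_{\mathrm{NA}}(m)$ refers to *non-adaptive insertions*. The $\Lambda_t$ are arbitrary but do not depend on outcomes.

Following Ref. [1], the relative correlation $\Omega$ is defined by $\Omega^2=\langle\hat\delta\delta\rangle^2/(\langle\hat\delta^2\rangle\langle\delta^2\rangle)$. The best multiple of $\hat\delta$ has error $\langle\delta^2\rangle(1-\Omega^2)$. Lower bounds on the error are therefore upper bounds on $\Omega$.

### 3.2 The Bayesian linear gradient estimator

A linear estimator measures $\sum_iw_i\,(F(x_i)-F(-x_i))/2$. Let $\lambda,\lambda'$ be independent uniformly random eigenvalues of $H$, counted with multiplicity, and put $\mu=\lambda-\lambda'$. For the Haar prior, the optimal value of the BLGE problem of Ref. [1] is

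$$\mathcal E_{\mathrm B}(m)=\inf_{\boldsymbol x,\boldsymbol w}\Big\{\frac{\sigma^2}{D}\,\mathbb E\Big(\mu-\sum_iw_i\sin(\mu x_i)\Big)^2+\frac{\sigma^2}{m}\|\boldsymbol w\|_1^2\Big\},\tag{2}$$

see Appendix A. It satisfies $m\,\mathcal E_{\mathrm B}(m)\le\sigma^2\nu^2$, with equality in the limit $m\to\infty$ [1].

No rounding of shot numbers is needed to realize (2). In each round, draw $i$ with probability $|w_i|/\|\boldsymbol w\|_1$ and a uniform sign $\epsilon$. Measure $O$ at the shift $\epsilon x_i$ and multiply the outcome by $\epsilon\operatorname{sgn}(w_i)\|\boldsymbol w\|_1$. The result has the required mean and average second moment $\sigma^2\|\boldsymbol w\|_1^2$. Hence both $\mathcal E_{\mathrm{AC}}$ and $\mathcal E_{\mathrm{NA}}$ lie between $\mathcal E$ and $\mathcal E_{\mathrm B}$.

## 4 Bounds and optimal estimators

We first bound the error of all strategies and give an estimator that matches this bound up to a constant. We then find the exact constant for large budgets, and finally turn to the restricted classes.

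### 4.1 Lower bound for all strategies

**Theorem 1.** *For the Haar prior, every strategy with $m$ rounds satisfies*

$$\langle(\hat\delta-\delta)^2\rangle\ge\frac{2d}{2d+\beta m}\,\langle\delta^2\rangle\qquad\text{and}\qquad\Omega^2\le\frac{\beta m}{2d+\beta m},$$

*where $\beta=\min\big\{4,\big(1+\sqrt{5\kappa/(d-1)}\big)^2\big\}$.*

The proof is in Appendix C. For $\kappa\ll d$ the bound is essentially $\Omega^2\le m/(m+2d)$, whatever the generator.

If $H$ is half a Pauli operator, (2) gives $\mathcal E_{\mathrm B}=2D\langle\delta^2\rangle/(2D+m)$. So for Pauli gates under the Haar prior, the rescaled PSR [8, 9] is optimal among all strategies, at every budget, up to a factor $1+\mathcal O(\sqrt{\kappa/d})$.

### 4.2 An adaptive estimator for all budgets

**Theorem 2.** *For the Haar prior and all $H$, $O$ and $m$,*

$$\mathcal E(m)=\Theta\Big(\frac{\sigma^2v}{m+d}\Big).$$

The estimator learns $\psi$ and then feeds the positive and negative parts of the estimated $B$ into $V$. The squared tomography error is of order $d/m$. It points in a random direction, so only a fraction of order $1/d$ reaches the derivative.

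*Proof.* The lower bound is Theorem 1 with $\beta\le4$ and (1). For $m\le d$, the estimate $\hat\delta=0$ gives the upper bound. Now let $m>d$, $m_1=\lceil m/2\rceil$ and $m_2=m-m_1$.

In the first $m_1$ rounds, swap $\psi$ into the ancilla and perform the uniform measurement $\{d\,|u\rangle\langle u|\,\mathrm du\}$. Let $\hat\rho$ be the density matrix closest in Frobenius norm to the average of $(d+1)|u\rangle\langle u|-\mathbb 1$ over the outcomes. For a pure state, Ref. [21, Theorem 2] gives

$$\Pr\big[\|\hat\rho-\rho\|_1\ge\varepsilon\big]\le\exp\big(2.2\,d-\varepsilon^2m_1/480\big)\qquad\text{for all }\varepsilon>0.$$

Integrating this tail bound yields $\langle\|\hat\rho-\rho\|_{\mathrm F}^2\rangle\le480(2.2\,d+1)/m_1$. The pair $(\rho,\hat\rho)$ has a unitarily invariant distribution and is independent of $V$.

Write $\hat B=-\mathrm i[H,\hat\rho]=b\,(\omega_+-\omega_-)$ with density matrices $\omega_\pm$ and $b=\|\hat B\|_1/2$. By the Cauchy–Schwarz inequality, $b\le\|H\hat\rho\|_1\le\operatorname{Tr}[\hat\rho H^2]^{1/2}$. Hence $\langle b^2\rangle\le v$.

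In each remaining round, draw a uniform sign $\epsilon$, replace $\psi$ by $\omega_\epsilon$, and measure $O$ after $V$. Let $\hat\delta$ be the average of $2b\epsilon$ times the outcome. Each term has conditional mean $\operatorname{Tr}[O_V\hat B]$, and its second moment averaged over $V$ is $4b^2\sigma^2$. The identities (A1) and (A2) now give

$$\langle(\hat\delta-\delta)^2\rangle\le\frac{2\sigma^2v\,d^3}{(d^2-1)^2}\,\big\langle\|\hat\rho-\rho\|_{\mathrm F}^2\big\rangle+\frac{4\sigma^2v}{m_2}=\mathcal O\Big(\frac{\sigma^2v}{m}\Big).\qquad\square$$

The constant obtained here is large, and the operations may need $\operatorname{poly}(d)$ gates. The estimator establishes the optimal number of rounds and is not meant as a practical routine.

### 4.3 The limit of many measurements

For large budgets the optimum can be found exactly, and for more general priors. Define

$$\Gamma(\psi,V)=\tfrac12\max\Big\{\big\|[\rho,[H,O_V]]\big\|_1,\ \big\|[O_V,[H,\rho]]\big\|_1\Big\}.$$

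**Theorem 3.** *Fix $d$, $H$ and $O$. For every prior on $(\psi,V)$ with a smooth positive density relative to the Haar prior,*

$$\lim_{m\to\infty}m\,\mathcal E(m)=\langle\Gamma^2\rangle.$$

*For the Haar prior, $\langle\Gamma^2\rangle=4\sigma^2v\,\big(1+\mathcal O(\sqrt{\kappa/d})\big)$.*

The proof is in Appendix D. The first norm in $\Gamma$ is the cost of not knowing $\psi$, and the second is the cost of not knowing $V$. Only the larger one has to be paid, because a single round can be made sensitive to both.

For the Haar prior and $\kappa\ll d$, the asymptote $\sigma^2\nu^2/m$ of Ref. [1] can thus be lowered to about $4\sigma^2v/m$ and no further. The equality $4v=\nu^2$ holds only for generators with two eigenvalues of equal multiplicity.

### 4.4 Restricted strategies

Put $\xi=(d-n)/(d+1)$ and $T(W)=\tau\big((|H|-W)_+\big)$. For a generator with integer eigenvalue differences we have $n\le\nu+1$. So $\xi$ is exponentially close to 1 when $\nu$ is polynomial in the number of qubits.

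**Theorem 4.** *For the Haar prior and every $m\ge1$, the following hold.*

*(i)* $\ \mathcal E_{\mathrm{AC}}(m)\ge\xi\,\mathcal E_{\mathrm B}(m)/8$.

*(ii) If $n\le d/2$ and $W>0$ satisfies $T(W)\ge2\nu/\sqrt d$, then*

$$\mathcal E_{\mathrm{NA}}(m)\ge\xi\min\Big\{\frac{\mathcal E_{\mathrm B}(m)}8,\ \frac{\sigma^2W^2}{2m}\Big\}.$$

The proof is in Appendix E. Part (i) extends the optimality of BLGE, up to the factor $8/\xi$, to adaptive shifts, arbitrary measurements and nonlinear estimators. In part (ii), the largest admissible $W$ plays the role of a spectral radius that ignores roughly the $\sqrt d$ most extreme eigenvalues.

### 4.5 Summary of the bounds

| Strategies | Error at budget $m$ | $m\times$ error for $m\to\infty$ |
|---|---|---|
| Linear shift rules [1] | $\mathcal E_{\mathrm B}$ | $\sigma^2\nu^2$ |
| All in the ansatz class | between $\xi\mathcal E_{\mathrm B}/8$ and $\mathcal E_{\mathrm B}$ | between $\xi\sigma^2\nu^2/8$ and $\sigma^2\nu^2$ |
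| All of Section 3.1 | $\Theta(\sigma^2v/(m+d))$ | $4\sigma^2v\,(1+\mathcal O(\sqrt{\kappa/d}))$ |

*Table 1: Minimal mean squared errors for the Haar prior.*

## 5 Application to QAOA

We now evaluate the bounds for two kinds of QAOA generators. The Haar prior remains an assumption: we do not prove that QAOA circuits converge to it. Both corollaries are proved in Appendix F.

### 5.1 The standard mixer

Consider the MaxCut setup [22] used in Ref. [1], on an even number $N\ge4$ of qubits. The generator is $H=-\frac12\sum_iX_i$, and $O=\frac12\sum_{(i,j)\in E}Z_iZ_j$ for a nonempty edge set $E$. Both are restricted to the sector $X^{\otimes N}=1$, so that $d=2^{N-1}$, $v=N/4$ and $\nu=N$.

**Corollary 1.** *For this setup with the Haar prior and large $N$, the following hold.*

*(i) With $\ell=\min\{N,\ln(\mathrm e+m/d)\}$ and uniformly in $m$,*

$$\mathcal E=\Theta\Big(\frac{\sigma^2N}{m+d}\Big),\qquad\mathcal E_{\mathrm{AC}},\ \mathcal E_{\mathrm{NA}},\ \mathcal E_{\mathrm B}=\Theta\Big(\frac{\sigma^2N\ell}{m+d}\Big).$$

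*(ii)* $\ \lim_{m\to\infty}\mathcal E_{\mathrm B}/\mathcal E=(1+o(1))N$.

*(iii) For any fixed target $0<\Omega^2\le4/5$, no strategy reaches the target with half the budget needed by the best single central difference.*

Part (iii) supports the use of central differences at moderate accuracy, as recommended in Ref. [1], against a much larger class of competitors. For this mixer, large gains occur only at high accuracy.

### 5.2 Projector generators

For other generators the gain is already exponential at fixed accuracy. Projectors generate multi-controlled phase gates, and a rank-one projector generates the Grover mixer [23].

**Corollary 2.** *Let $d\ge8$, and let $H$ be the traceless part of a projector of rank $1\le r\le d/4$. For the Haar prior, the budget needed to reach $\Omega^2\ge0.95$ is*

- *$\Theta(d)$ for general strategies,*
- *$\Theta(d^2/r)$ for BLGE and for the whole ansatz class,*
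- *$\Theta(d^2/r)$ for non-adaptive insertions, provided that $r\ge8\sqrt d$.*

Since $\nu^2\le2dv$, BLGE reaches this accuracy with $\mathcal O(d^2)$ rounds for every generator. The quadratic separation at $r=1$ is therefore the largest possible in this model.

## 6 Conclusion and outlook

For Haar-random black-box circuits without quantum memory, we have found the minimal error of a partial derivative up to constants at every budget, and exactly for large budgets. The spectral width is a limitation of the ansatz class, within which BLGE is close to optimal when $n\ll d$. The limit for general strategies is set by the spectral variance.

Several questions remain open.

- For general spectra we do not know the exact constant when $m/d$ is finite, nor the best constant in Theorem 4.
- Our estimators use tomography. It is unclear whether efficient operations can achieve a comparable gain.
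- Inverse circuits and quantum memory lie outside our model and may allow further savings.

## 7 Acronyms and list of symbols

**BLGE:** Bayesian linear gradient estimator. **PSR:** parameter shift rule. **QAOA:** quantum approximate optimization algorithm. **VQA:** variational quantum algorithm.

- $d$, $N$, $m$: dimension, number of qubits, number of rounds
- $\nu$, $v$, $n$: spectral width, spectral variance and number of distinct eigenvalues of $H$
- $\sigma^2$: spectral variance of $O$
- $\kappa$: the larger of the kurtoses of $H$ and $O$
- $\delta$, $\hat\delta$, $\Omega$: derivative, estimate, relative correlation
- $\mathcal E$, $\mathcal E_{\mathrm{AC}}$, $\mathcal E_{\mathrm{NA}}$, $\mathcal E_{\mathrm B}$: minimal errors, see Section 3

# Appendices

## A Haar averages

Conjugation by unitaries acts irreducibly on the $(d^2-1)$-dimensional space of traceless matrices. A traceless Hermitian random matrix with a unitarily invariant distribution therefore has isotropic covariance. Applied to $O_V$, this gives, for fixed traceless $Y$ and $Y'$,

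$$\Big\langle\operatorname{Tr}[O_VY]\,\overline{\operatorname{Tr}[O_VY']}\Big\rangle_V=\gamma\operatorname{Tr}[YY'^\dagger],\qquad\gamma=\frac{\sigma^2d}{d^2-1}=\frac{\sigma^2}{D}\cdot\frac{d+1}d.\tag{A1}$$

For any such random matrix $Y$, summing over its entries in an eigenbasis of $H$ gives

$$\big\langle\|[H,Y]\|_{\mathrm F}^2\big\rangle=\frac{2vd^2}{d^2-1}\big\langle\|Y\|_{\mathrm F}^2\big\rangle.\tag{A2}$$

For an arbitrary fixed matrix $Y$, the second moment of a Haar-random state is

$$\big\langle|\langle\psi|Y|\psi\rangle|^2\big\rangle=\frac{|\operatorname{Tr}Y|^2+\|Y\|_{\mathrm F}^2}{d(d+1)}.\tag{A3}$$

Now work in an eigenbasis of $H$, and let $Y_{jk}=-\mathrm iu_{jk}\rho_{jk}$ for a real antisymmetric array $u$. By (A1) and (A3),

$$\big\langle\operatorname{Tr}[O_VY]^2\big\rangle=\frac{\sigma^2}{D}\cdot\frac1{d^2}\sum_{j,k}u_{jk}^2.$$

The derivative corresponds to $u_{jk}=\lambda_j-\lambda_k$. The difference $(F(x)-F(-x))/2$ corresponds to $u_{jk}=\sin((\lambda_j-\lambda_k)x)$. This proves (1) and gives the first term of (2). (In the notation of Ref. [1], we use $\langle a_k^2\rangle=2\langle|c_k|^2\rangle$. The closed 2-design formula given there omits this factor 2.)

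Finally, let $G=g(H)$ for a real function $g$, and put $\delta_G=-\mathrm i\operatorname{Tr}[O_V[G,\rho]]$. Polarization gives

$$\langle\delta\,\delta_G\rangle=\frac{2\sigma^2}{D}\tau(HG),\qquad\langle\delta_G^2\rangle\le\frac{2\sigma^2}{D}\tau(G^2).\tag{A4}$$

## B A van Trees inequality for circuits

A vector field $X=(e,A)$ assigns to each $(\psi,V)$ a vector $e$ with $\operatorname{Re}\langle\psi|e\rangle=0$ and an anti-Hermitian matrix $A$. It acts on functions by differentiation along $\dot\psi=e$, $\dot V=VA$. In particular, $XO_V=[O_V,A]$. For a prior with smooth positive density, the divergence of $X$ is defined by $\langle Xf\rangle=-\langle f\operatorname{div}X\rangle$ for all smooth $f$.

**Lemma 1.** *Let $X$ be smooth. For a deterministic strategy, let $\omega_t$ be the reduced state that enters $V$ in round $t$. Then*

$$\langle(\hat\delta-\delta)^2\rangle\ge\frac{\langle X\delta\rangle^2}{\langle(\operatorname{div}X)^2\rangle+4\sum_{t=1}^m\big\langle\big(\|e\|+\operatorname{Tr}[A^\dagger A\,\omega_t]^{1/2}\big)^2\big\rangle}.$$

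*If $e=0$, it suffices that $A$ is smooth in $V$, and that $A$ and its first derivatives in $V$ are bounded and measurable.*

The error of a randomized strategy is an average of errors of deterministic ones. So it is enough to prove our lower bounds for deterministic strategies.

*Proof.* We may clip $\hat\delta$ to the range of $\delta$. Let $p(y|\psi,V)$ be the probability of the record $y=(y_1,\dots,y_m)$. For continuous outcomes, use densities relative to the traces of the measurement operators and read sums as integrals.

The function $p$ is smooth and nonnegative, so $Xp=0$ wherever $p=0$. Apply the definition of the divergence to $f=(\hat\delta(y)-\delta)\,p$ and sum over $y$. This gives

$$\langle X\delta\rangle=\Big\langle(\hat\delta-\delta)\Big(\operatorname{div}X+\sum_tJ_t\Big)\Big\rangle,\qquad J_t=X\ln p(y_t|y_1,\dots,y_{t-1},\psi,V).$$

Each $J_t$ has mean zero given $\psi$, $V$ and the earlier outcomes. Hence $\operatorname{div}X,J_1,\dots,J_m$ are mutually orthogonal. By the Cauchy–Schwarz inequality, it remains to bound $\langle J_t^2\rangle$.

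Fix the earlier outcomes and dilate $\Lambda_t$ to an isometry $K$. The measured state is $\Phi=(V\otimes\mathbb 1)K\psi$. An outcome with operator $M$ has probability $q=\langle\Phi|M|\Phi\rangle$, and

$$(Xq)^2=\big(2\operatorname{Re}\langle\Phi|M|X\Phi\rangle\big)^2\le4q\,\langle X\Phi|M|X\Phi\rangle.$$

Summing over outcomes, the conditional mean of $J_t^2$ is at most $4\|X\Phi\|^2$. Finally,

$$\|X\Phi\|\le\|Ke\|+\|(A\otimes\mathbb 1)K\psi\|=\|e\|+\operatorname{Tr}[A^\dagger A\,\omega_t]^{1/2}.\qquad\square$$

For the Haar prior and $e=0$, divergences are computed as follows. Let $E_a$ be anti-Hermitian matrices that do not depend on $V$, and let $\partial_a$ differentiate along $\dot V=VE_a$. Invariance of the Haar measure gives $\langle\partial_af\rangle_V=0$. Therefore, for real functions $c_a$,

$$A=\sum_ac_aE_a\quad\Longrightarrow\quad\operatorname{div}X=\sum_a\partial_ac_a.\tag{B1}$$

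## C Proof of Theorem 1

We apply Lemma 1 with $e=0$ and $A=[O_V,B]$.

**Divergence.** Let $\{E_a\}$ be an orthonormal basis of the anti-Hermitian matrices, so that $\sum_aE_aYE_a=-\operatorname{Tr}[Y]\,\mathbb 1$ for all $Y$. The coefficients of $A$ are $c_a=\operatorname{Tr}[E_a^\dagger A]=\operatorname{Tr}\big[[O_V,E_a]B\big]$. By (B1),

$$\operatorname{div}X=\sum_a\operatorname{Tr}\big[[[O_V,E_a],E_a]\,B\big]=-2d\,\delta.$$

Hence $\langle X\delta\rangle=2d\langle\delta^2\rangle$, and Lemma 1 gives

$$\langle(\hat\delta-\delta)^2\rangle\ge\frac{d^2\langle\delta^2\rangle^2}{d^2\langle\delta^2\rangle+m\langle\|A\|_\infty^2\rangle}.\tag{C1}$$

**Norm of $A$.** The matrix $B$ is traceless and has rank at most two. Explicitly,

$$B=sZ,\qquad Z=|\phi_+\rangle\langle\phi_+|-|\phi_-\rangle\langle\phi_-|,\tag{C2}$$

where $s\le\|H\psi\|$ is the standard deviation of $H$ in $\psi$, and the orthonormal vectors $\phi_\pm$ depend only on $\psi$. We claim that $\langle\|[O_V,Z]\|_\infty^2\rangle_V\le\beta\sigma^2$.

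For a unit vector $\phi$, the commutator $[O_V,|\phi\rangle\langle\phi|]$ has at most two nonzero singular values. Both equal the standard deviation of $O_V$ in $\phi$, which is at most $\|O_V\phi\|$. So $\|[O_V,Z]\|_\infty\le\|O_V\phi_+\|+\|O_V\phi_-\|$, and the mean square is at most $4\sigma^2$.

For the second bound, let $\Pi=Z^2$. Separating the diagonal and off-diagonal blocks relative to $\Pi$ gives

$$\|[O_V,Z]\|_\infty\le2|\langle\phi_+|O_V|\phi_-\rangle|+\|O_V\Pi\|_\infty.$$

By (A1), the first term has root mean square at most $2\sigma/\sqrt{d-1}$. For the second term,

$$\|O_V\Pi\|_\infty^2\le\sigma^2+\|\Pi(O_V^2-\sigma^2)\Pi\|_{\mathrm F}.$$

Apply (A1) to the traceless observable $O^2-\sigma^2$. Each of the four entries of the last matrix then has mean square at most $(\kappa-1)\sigma^4/(d-1)$. So $\|O_V\Pi\|_\infty$ has root mean square at most $\sigma\big(1+\sqrt{(\kappa-1)/(d-1)}\big)$. The claim follows from $\sqrt{\kappa-1}+2\le\sqrt{5\kappa}$.

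By (A1), $\langle\delta^2\rangle=2\gamma\langle s^2\rangle\ge2\sigma^2\langle s^2\rangle/d$. Hence $\langle\|A\|_\infty^2\rangle\le\beta d\langle\delta^2\rangle/2$. Inserting this into (C1) proves the error bound. The bound on $\Omega$ follows by rescaling $\hat\delta$. $\square$

## D Proof of Theorem 3

### D.1 Preliminaries

Define $c=(\mathrm i[H,O_V]-\delta)\psi$ and $R=[B,O_V]$. The vector $c$ is orthogonal to $\psi$, and $R$ is anti-Hermitian and traceless. The two terms in the definition of $\Gamma$ are

$$\Gamma_1=\|c\|,\qquad\Gamma_2=\tfrac12\|R\|_1,\qquad\Gamma=\max\{\Gamma_1,\Gamma_2\}.$$

For any vector field $X=(e,A)$,

$$X\delta=2\operatorname{Re}\langle c|e\rangle+\operatorname{Tr}[AR].\tag{D1}$$

### D.2 Lower bound

For every smooth nonzero $X$, Lemma 1 gives

$$\liminf_{m\to\infty}m\,\mathcal E(m)\ge\frac{\langle X\delta\rangle^2}{4\langle(\|e\|+\|A\|_\infty)^2\rangle}.$$

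The right-hand side is continuous in $X$ with respect to the $L^2$ norm. Smooth fields are dense, so the bound holds for all bounded measurable fields that are nonzero in $L^2$.

Choose $X=(c,0)$ where $\Gamma_1\ge\Gamma_2$, and $X=(0,\mathrm i\Gamma\operatorname{sgn}(\mathrm iR))$ elsewhere. Then $\|e\|+\|A\|_\infty=\Gamma$, and $X\delta=2\Gamma^2$ by (D1). The bound becomes $\langle\Gamma^2\rangle$.

### D.3 An estimator that attains the bound

In this subsection, constants may depend on $d$, $H$ and $O$.

**First stage.** The pairs $z=(\rho,V\otimes\overline V)$ form a compact submanifold of a Euclidean space. Each coordinate of $z$ is a fixed linear combination of outcome probabilities from finitely many types of rounds, namely those of state tomography for $\rho$ and process tomography for $V$.

Divide $m_1=\lceil m^{2/3}\rceil$ rounds evenly among these types and replace probabilities by frequencies. Let $\tilde z$ be a point of the manifold nearest to the result. Projecting at most doubles the distance to $z$. Hence, uniformly in $z$,

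$$\mathbb E\,|\tilde z-z|^4=\mathcal O(m_1^{-2})=o(1/m).\tag{D2}$$

Choose $(\tilde\psi,\tilde V)$ representing $\tilde z$. A tilde on any other quantity denotes its value at this point.

**Decomposition of $\tilde R$.** The Hermitian matrix $\mathrm i\tilde R$ is traceless. Pairing its positive and negative spectral weights gives

$$\mathrm i\tilde R=\sum_jw_j\big(|\alpha_j^+\rangle\langle\alpha_j^+|-|\alpha_j^-\rangle\langle\alpha_j^-|\big),$$

with orthonormal pairs $\alpha_j^\pm$ and weights $w_j\ge0$ that sum to $\tilde\Gamma_2$. Define the orthonormal pairs $\varphi_j=(\alpha_j^++\alpha_j^-)/\sqrt2$ and $\eta_j=\mathrm i(\alpha_j^+-\alpha_j^-)/\sqrt2$. Then $\tilde R=\sum_jw_j\big(|\varphi_j\rangle\langle\eta_j|-|\eta_j\rangle\langle\varphi_j|\big)$. So for every anti-Hermitian $A$,

$$\operatorname{Tr}[A\tilde R]=\sum_j2w_j\operatorname{Re}\langle\eta_j|A|\varphi_j\rangle.\tag{D3}$$

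Add two further orthonormal pairs $(\varphi,\eta)$ and $(\varphi,-\eta)$, each with weight $(\tilde\Gamma-\tilde\Gamma_2)/2$. This preserves (D3) and makes $\sum_jw_j=\tilde\Gamma$. Also write $\tilde c=\tilde\Gamma_1u$ with a unit vector $u\perp\tilde\psi$.

**Second stage.** If $\tilde\Gamma=0$, output $\tilde\delta$. Otherwise, in each remaining round:

1. Draw $j$ with probability $w_j/\tilde\Gamma$, and an independent sign $\epsilon$ with mean $\tilde\Gamma_1/\tilde\Gamma$.
2. Insert a unitary $K$ with $K\tilde\psi=\varphi_j$ and $Ku=\epsilon\eta_j$.
3. Measure the observable $\tilde V\big(|\varphi_j\rangle\langle\eta_j|+|\eta_j\rangle\langle\varphi_j|\big)\tilde V^\dagger$, whose eigenvalues lie in $\{0,\pm1\}$.

Output $\tilde\delta$ plus $\tilde\Gamma$ times the mean outcome.

**Error.** Given the first stage, the variance of the output is at most $\tilde\Gamma^2/(m-m_1)$. Its conditional mean $f(z)$ is a polynomial of degree at most two in $z$, with coefficients bounded uniformly in $\tilde z$. We have $f(\tilde z)=\tilde\delta$. The derivative of $f$ at $\tilde z$ along any $X=(e,A)$ is

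$$Xf=\sum_j2w_j\,\mathbb E_\epsilon\operatorname{Re}\langle\eta_j|A\varphi_j+Ke\rangle=\operatorname{Tr}[A\tilde R]+2\tilde\Gamma_1\operatorname{Re}\langle u|e\rangle=X\delta.$$

Here we used (D3), $K^\dagger\eta_j=\epsilon u$ and (D1). The identity $Xf=X\delta$ also holds when $\tilde\Gamma=0$, since both sides then vanish.

Thus $f-\delta$ vanishes to first order at $\tilde z$ along the compact manifold, and $|f(z)-\delta(z)|=\mathcal O(|z-\tilde z|^2)$. By (D2), the mean squared bias is $o(1/m)$. Since $\Gamma$ is uniformly continuous, the error at $z$ is at most $(\Gamma(z)^2+o(1))/m$, uniformly in $z$. Averaging over the prior proves the first claim.

### D.4 Evaluation for the Haar prior

Theorem 1 and the first claim give

$$\langle\Gamma^2\rangle\ge\frac{2d\langle\delta^2\rangle}{\beta}=\frac{4\sigma^2v\,d}{\beta D}\ge4\sigma^2v\big(1-\mathcal O(\sqrt{\kappa/d})\big).$$

For the upper bound, the definition of $c$ and (C2) give

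$$\Gamma_1\le\|HO_V\psi\|+\|O_VH\psi\|,\qquad\Gamma_2\le\|H\psi\|\,\|O_V\phi_+\|+\|H\psi\|\,\|O_V\phi_-\|.$$

Call these four terms $L_1,\dots,L_4$. Each is distributed as $\|Hx\|\,\|Oy\|$ for independent Haar-random unit vectors $x$ and $y$. For the last three, condition on $\psi$. For the first, condition on $V\psi$, which is independent of $V$.

By (A3), $L_i^2$ has mean $\sigma^2v$ and variance at most $\sigma^4v^2\big((1+\kappa/d)^2-1\big)\le3\sigma^4v^2\kappa/d$. Therefore

$$\langle\Gamma^2\rangle\le4\big\langle\max_iL_i^2\big\rangle\le4\sigma^2v+4\Big(\sum_i\operatorname{Var}L_i^2\Big)^{1/2}\le4\sigma^2v\big(1+\sqrt{12\kappa/d}\big).\qquad\square$$

## E Proof of Theorem 4

For $W>0$, define

$$g(\lambda)=\operatorname{sgn}(\lambda)(|\lambda|-W)_+,\qquad G=g(H),\qquad S=\tau(G^2),\qquad T=\tau(|G|)=T(W).$$

Then $\tau(HG)=S+WT$ and $\|G\|_\infty\le\nu$. Put $k=d-n$. We may assume $k>0$, since otherwise $\xi=0$.

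### E.1 An upper bound for BLGE

The triangle wave

$$h(\mu)=\frac{16W}{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi\mu}{4W}$$

is 1-Lipschitz and equals $\mu$ for $|\mu|\le2W$. Its weights have $\ell_1$ norm $2W$. For $\mu=\lambda-\lambda'$,

$$|\mu-h(\mu)|\le2(|\mu|-2W)_+\le2|g(\lambda)|+2|g(\lambda')|.$$

Using longer and longer truncations of the series in (2), and $D\ge d$, we obtain

$$\mathcal E_{\mathrm B}(m)\le\sigma^2\Big(\frac{16S}d+\frac{4W^2}m\Big).\tag{E1}$$

### E.2 A perturbation that restricted strategies barely detect

**Lemma 2.** *Let $T>0$. For the Haar prior, the bound*

$$\langle(\hat\delta-\delta)^2\rangle\ge2\xi\sigma^2\,\frac{(S+WT)^2}{dS+4mT^2}$$

*holds for every strategy in the ansatz class. It also holds for non-adaptive insertions if $n\le d/2$ and $T\ge2\nu/\sqrt d$.*

*Proof.* Let $P_1,\dots,P_n$ be the spectral projectors of $H$. Let $Q$ project onto the orthogonal complement of $P_1\psi,\dots,P_n\psi$. It has rank $k$ almost surely. We apply Lemma 1 with $e=0$ and

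$$A=|\zeta\rangle\langle\chi|-|\chi\rangle\langle\zeta|,\qquad\chi=-\mathrm iG\psi,\qquad\zeta=QO_V\psi.$$

Note that $Q\psi=Q\chi=0$, that $\langle\chi|\psi\rangle$ is purely imaginary, and that $\delta_G=2\operatorname{Re}\langle\chi|O_V|\psi\rangle$.

*Divergence.* Let $u_1,\dots,u_{2k}$ be an orthonormal basis of the range of $Q$, viewed as a real space. Then $A=\sum_ac_aE_a$ with

$$E_a=|u_a\rangle\langle\chi|-|\chi\rangle\langle u_a|,\qquad c_a=\operatorname{Re}\langle u_a|O_V|\psi\rangle.$$

We compute

$$\partial_ac_a=\operatorname{Re}\langle u_a|[O_V,E_a]|\psi\rangle=\operatorname{Re}\big(\langle u_a|O_V|u_a\rangle\langle\chi|\psi\rangle-\langle\chi|O_V|\psi\rangle\big)=-\tfrac12\delta_G.$$

So $\operatorname{div}X=-k\,\delta_G$ by (B1), and (A4) gives

$$\langle X\delta\rangle=\frac{2k\sigma^2}D(S+WT),\qquad\langle(\operatorname{div}X)^2\rangle\le\frac{2k^2\sigma^2}DS.\tag{E2}$$

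*Information per round.* Since $\zeta\perp\chi$,

$$\operatorname{Tr}[A^\dagger A\,\omega_t]=\|\zeta\|^2\langle\chi|\omega_t|\chi\rangle+\|\chi\|^2\langle\zeta|\omega_t|\zeta\rangle.$$

By (A1), the average of $|\zeta\rangle\langle\zeta|$ over $V$ is $\gamma Q$. We show that in both cases

$$\big\langle\operatorname{Tr}[A^\dagger A\,\omega_t]\big\rangle\le\frac{2k\sigma^2}DT^2.\tag{E3}$$

In the ansatz class, $Q\,\mathrm e^{-\mathrm ix_tH}\psi=0$, so the second term vanishes. Moreover, $\langle\chi|\omega_t|\chi\rangle\le\operatorname{Tr}[\rho|G|]^2$. This bound does not involve $x_t$, so it holds for adaptive shifts. By (A3) and $\|G\|_{\mathrm F}\le dT$, the average is at most $\gamma k\cdot2dT^2/(d+1)$. This is (E3).

For non-adaptive insertions, $\omega_t=\sum_iK_i\rho K_i^\dagger$ with fixed Kraus operators $K_i$, so $\omega_t$ does not depend on $V$. The second term therefore has average at most $\gamma\nu^2$. For the first term, the Cauchy–Schwarz inequality and $\sum_iK_i^\dagger K_i=\mathbb 1$ give

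$$\sum_i|\operatorname{Tr}[GK_i]|^2\le\operatorname{Tr}|G|\,\sum_i\operatorname{Tr}\big[|G|K_i^\dagger K_i\big]=d^2T^2,\qquad\sum_i\|GK_i\|_{\mathrm F}^2\le d\nu^2.$$

Using (A3), we find

$$\big\langle\operatorname{Tr}[A^\dagger A\,\omega_t]\big\rangle\le\gamma k\,\frac{dT^2+\nu^2}{d+1}+\gamma\nu^2=\frac{k\sigma^2}D\Big(T^2+\frac{\nu^2}d\Big(1+\frac{d+1}k\Big)\Big).$$

The assumptions give $(d+1)/k\le3$ and $4\nu^2/d\le T^2$, so (E3) follows.

Inserting (E2) and (E3) into Lemma 1 yields

$$\langle(\hat\delta-\delta)^2\rangle\ge\frac{2k\sigma^2}D\cdot\frac{(S+WT)^2}{kS+4mT^2}.$$

The lemma follows from $k\le d$ and $k/D\ge\xi$. $\square$

### E.3 Choice of the threshold

The function $T(W)$ is continuous and nonincreasing, with $T(0)>0$. So there is a unique $W_m>0$ with $dW_m=4m\,T(W_m)$. For $W=W_m$ we have $dS+4mT^2=d(S+WT)$. The bound of Lemma 2 then equals

$$\xi\sigma^2\Big(\frac{2S}d+\frac{W^2}{2m}\Big),$$

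which is at least $\xi\,\mathcal E_{\mathrm B}/8$ by (E1). This proves (i). It also proves (ii) when $W_m\le W$, because then $T(W_m)\ge T(W)\ge2\nu/\sqrt d$.

In the remaining case of (ii) we have $dW\le4mT(W)$. This inequality implies $dS+4mT^2\le(4mT/W)(S+WT)$. So whenever Lemma 2 applies,

$$dW\le4mT(W)\quad\Longrightarrow\quad\langle(\hat\delta-\delta)^2\rangle\ge\frac{\xi\sigma^2W^2}{2m}.\tag{E4}$$

This completes the proof of (ii). $\square$

## F Proofs of the corollaries

### F.1 Proof of Corollary 1

A random eigenvalue $\lambda$ is a sum of $N$ independent uniform variables $\pm\frac12$, conditioned on even parity. It differs by $\frac12$ from a sum of $N-1$ independent such variables. Hoeffding's inequality and Stirling's formula give absolute constants $c_0,C_0>0$ such that, for large $N$,

$$\Pr[|\lambda|\ge t]\le4\mathrm e^{-2t^2/N}\quad(t\ge0),\qquad\Pr[|\lambda|\ge t]\ge c_0\mathrm e^{-C_0t^2/N}\quad(0\le t\le N/10).$$

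The first bound shows that $H$ has bounded kurtosis. The kurtosis of $O$ is at most $\|O\|_\infty^2/\sigma^2=|E|$. Hence $\kappa/d\to0$, and $\beta$ and $\xi$ tend to 1. Part (ii) now follows from Theorem 3 and $m\,\mathcal E_{\mathrm B}\to\sigma^2N^2$.

**Part (i).** The statement on $\mathcal E$ is Theorem 2. It remains to bound $\mathcal E_{\mathrm B}$ from above, and $\mathcal E_{\mathrm{AC}}$ and $\mathcal E_{\mathrm{NA}}$ from below.

For $m\le d$, use $\mathcal E_{\mathrm B}\le\langle\delta^2\rangle$. For $m>d$, note that

$$S=\int_0^\infty2t\Pr[|\lambda|>W+t]\,\mathrm dt\le2N\mathrm e^{-2W^2/N}.$$

With $W^2=\frac N2\ln(\mathrm e+m/d)$, (E1) gives $\mathcal E_{\mathrm B}\le\sigma^2N\big(32+2\ln(\mathrm e+m/d)\big)/m$. Together with $\mathcal E_{\mathrm B}\le\sigma^2N^2/m$, this is the upper bound.

Let $C_1$ be a large absolute constant. For $m\le C_1d$, the lower bounds follow from Theorem 1. For $m>C_1d$, take $W^2=c_1N\ell$ with $c_1=\min\{1/400,\,1/(16C_0)\}$. Then $2W\le N/10$, and

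$$T(W)\ge W\Pr[|\lambda|\ge2W]\ge c_0W\mathrm e^{-\ell/4}.$$

Since $\ell\le\ln(\mathrm e+m/d)$, this is at least $dW/(4m)$ if $C_1$ is large enough. Since $\ell\le N$ and $\frac14<\frac12\ln2$, it is also at least $2\nu/\sqrt d$ for large $N$. So (E4) applies to both classes and gives the lower bound $\xi c_1\sigma^2N\ell/(2m)$.

**Part (iii).** Restrict (2) to a single position $x$ and optimize its weight. This achieves

$$\Omega^2=\frac{(\mathbb E\,\mu\sin\mu x)^2}{\mathbb E\mu^2\,\big(\mathbb E\sin^2\mu x+D/m\big)}.$$

Put $x^2=t/(2v)$. The variable $\mu/\sqrt{2v}$ has unit variance and converges in distribution to a standard Gaussian. For fixed $m/d$ it follows that

$$\Omega^{-2}\to\frac{\sinh t+\mathrm e^t\,d/m}{t}.$$

For the given target, let $q=\Omega^2/(1-\Omega^2)\le4$. Choosing $t=\frac12$, the target is reached with

$$\frac md\to\frac{q\,\mathrm e^t}{t-q(\sinh t-t)}<3.97\,q.$$

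By Theorem 1, every strategy needs $m/d\ge2q/\beta$, which tends to $2q$. $\square$

### F.2 Proof of Corollary 2

The statement on general strategies follows from Theorems 1 and 2 and (1).

Let $p=r/d$. Then $n=2$, $\nu=1$, $v=p(1-p)$ and $\xi\ge2/3$. There is a single nonzero frequency, so (2) evaluates to

$$\mathcal E_{\mathrm B}=\frac{\langle\delta^2\rangle}{1+2vm/D}.$$

Thus BLGE reaches the target with $\lceil19D/(2v)\rceil=\mathcal O(d^2/r)$ rounds.

Conversely, a strategy with $\Omega^2\ge0.95$ has error at most $\langle\delta^2\rangle/20$ after rescaling. In the ansatz class, Theorem 4(i) bounds this error from below by $\mathcal E_{\mathrm B}/12$. Hence $2vm/D\ge2/3$, which gives $m\ge d^2/(3r)$.

Finally, let $r\ge8\sqrt d$. Then $T(\frac12)=p(\frac12-p)\ge p/4\ge2/\sqrt d$, so Theorem 4(ii) applies with $W=\frac12$. Since $\mathcal E_{\mathrm B}\le\sigma^2/m$, it gives $\mathcal E_{\mathrm{NA}}\ge\mathcal E_{\mathrm B}/12$. The same bound on $m$ follows. $\square$
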